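# Discovering Block-Structured Process Models from Event Logs with Few Missing Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract** The incompleteness of an event log can be measured by counting the directly-follows pairs of the system that the log lacks. This count requires the system, which is unknown in practice. We ask how many pairs *must* be missing if the system is block-structured, and which model attains that number. We consider process trees over the activities of the log that have no silent or duplicate activities and whose loop bodies have disjoint start and end activities. We prove that a tree whose directly-follows graph extends that of the log by at most $k$ pairs can be found, if one exists, in time $f(k)$ times a fixed polynomial. If the concurrency relation is given, the tree can also be required to fit the log. In contrast, for $n$ activities the least number of missing pairs is NP-hard to approximate within $n^{1-\varepsilon}$, even for noise-free logs of systems without concurrency. We also refute the conjecture that Inductive Miner - incompleteness rediscovers every such tree from a directly-follows complete log.

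**Keywords:** process discovery, incompleteness, process trees, fixed-parameter tractability, inapproximability

## 1 Introduction

An event log shows some of the behaviour of a process, and rarely all of it. Many discovery algorithms reduce the log to its directly-follows graph, which records the pairs of activities that occurred consecutively. If the system belongs to a class of process trees called $C_R$, and the log is noise-free and lacks no pair, then the Inductive Miner (IM) rediscovers the language of the system [14].

Leemans, Fahland and van der Aalst [15] studied what happens when pairs are missing. Their algorithm IMin assigns probabilities to relations between activities and recursively selects the cut with the highest average. In their experiments it rediscovered systems from logs containing, on average, 87.5% of the pairs. Their guarantee, however, assumes that all pairs are present. Moreover, the percentage could be measured only because the systems were known.

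This suggests a question about the log alone: *what is the least number of pairs that must be missing, and for which tree is it attained?* We call this number the *deficiency* of the log. It is a lower bound on the incompleteness of the log for every system in $C_R$ over the same activities. A tree that attains it explains the directly-follows graph with the fewest unobserved pairs.

We give two complementary answers, for trees in $C_R$ over the $n$ activities of the log.

- **A small deficiency can be computed exactly.** If it is at most $k$, an optimal tree can be found in time $f(k)\cdot n^{O(1)}$ from the graph (Theorem 5). Given the concurrency relation, we can also insist that the tree replays every trace (Theorem 11).
- **In general it cannot even be estimated.** It is NP-hard to distinguish deficiency at most $n^{\varepsilon}$ from deficiency at least $n^{1-\varepsilon}$. This holds for noise-free logs of trees without concurrency, whether or not fitness is demanded (Theorem 13).

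The function $f$ comes from a logical meta-theorem and is very large, so the first result classifies the problem and does not yield a practical miner.

Section 2 discusses related work and Section 3 fixes notation. Section 4 defines the problem and shows that IMin can fail even when nothing is missing. Section 5 gives the algorithm and its guarantees, Section 6 proves inapproximability, and Section 7 concludes.

## 2 Related Work

IMin [15] and its variant that works on the graph alone [16] optimise one cut at a time. They give no bound on the number of unobserved pairs in the resulting tree. Recent work takes concurrency from partially ordered event data [11]; Theorem 11 similarly treats concurrency as given.

Adding edges to reach a graph class is known as *completion*. Completion to cographs is a special case of our problem (Section 4). It is NP-hard [8], and has no $2^{o(k)}n^{O(1)}$ algorithm under the Exponential Time Hypothesis [6]. It is fixed-parameter tractable by Cai's theorem on finitely many forbidden induced subgraphs [3], and can be solved in time $(2+\varepsilon)^k n^{O(1)}$ [12]. These algorithms use that cographs are closed under deleting vertices. The graphs of process trees are not: deleting $b$ from the graph of $\to(a,b,c)$ leaves $a$ without a successor.

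Two related problems are polynomial: completion to line digraphs [19], and finding an inclusion-minimal single-occurrence regular expression for a sample [9]. Repair rules for such expressions appear in [1]. Neither problem requires the result to be a tree without silent steps.

We use several known ideas. Our blocks combine modules of graphs with single-entry single-exit fragments of workflows [18]. Bounding clique-width and then applying monadic second-order logic is a standard method [4]; the new step is a description of process tree graphs that this logic can express. Section 5.4 uses Mazurkiewicz traces [5]. The hardness proof adapts the 3-colouring of series-parallel graphs [7], and creates its gap by making certain modifications expensive, as in [2].

We are not aware of an earlier study of the completion problem for process trees.

## 3 Event Logs, Process Trees and Directly-Follows Graphs

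*Event Logs.* A trace is a non-empty sequence of activities. A log $L$ is a finite non-empty multiset of traces, and $\Sigma(L)$ is its set of activities.

*Process Trees.* A process tree is an activity $a$, with language $\{\langle a\rangle\}$, or a term $\oplus(M_1,M_2)$. The operators $\times$, $\to$ and $\wedge$ denote union, concatenation and shuffle. The loop $\circlearrowleft(M_1,M_2)$, with *body* $M_1$ and *redo part* $M_2$, has language $\mathcal L(M_1)(\mathcal L(M_2)\mathcal L(M_1))^*$. Operators with more children abbreviate binary trees. A tree $M$ *fits* $L$ if every trace of $L$ is in $\mathcal L(M)$.

We write $Start(M)$ and $End(M)$ for the activities that can begin and end a trace. A tree is in $C_R$ [15] if its leaves are distinct activities and every loop body $B$ has $Start(B)\cap End(B)=\varnothing$. Where no confusion arises, we identify a subtree with its set of activities.

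*Directly-Follows Graphs.* A *graph over* $\Sigma$ is a set of pairs from $(\Sigma\cup\{\triangleright\})\times(\Sigma\cup\{\triangleleft\})$ other than $(\triangleright,\triangleleft)$. Its start activities are the successors of $\triangleright$, and its end activities are the predecessors of $\triangleleft$. The graph $G(L)$ consists of the consecutive pairs in $\triangleright\, t\, \triangleleft$ for $t\in L$. The graph $G(M)$ is defined in the same way from $\mathcal L(M)$.

Let $G_1,G_2$ be graphs over disjoint sets $\Sigma_1,\Sigma_2$, with start activities $S_i$ and end activities $E_i$. The graph $\oplus(G_1,G_2)$ keeps the pairs inside $\Sigma_1$ and inside $\Sigma_2$, and is otherwise given by Table 1. For trees in $C_R$, the semantics give $G(\oplus(M_1,M_2))=\oplus(G(M_1),G(M_2))$.

Table 1: Composition of graphs. The last row is defined only if $S_1\cap E_1=\varnothing$.

| $\oplus$ | pairs between $\Sigma_1$ and $\Sigma_2$ | start | end |
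|---|---|---|---|
| $\times$ | none | $S_1\cup S_2$ | $E_1\cup E_2$ |
| $\wedge$ | all, in both directions | $S_1\cup S_2$ | $E_1\cup E_2$ |
| $\to$ | $E_1\times S_2$ | $S_1$ | $E_2$ |
| $\circlearrowleft$ | $E_1\times S_2$ and $E_2\times S_1$ | $S_1$ | $E_1$ |

A pair of a graph is *mutual* if its reverse is also present, and *causal* otherwise. For $M\in C_R$, two activities are mutual exactly if their lowest common ancestor is $\wedge$. The mutual pairs form the *concurrency relation* of $M$.

**Lemma 1.** *Let $M\in C_R$.*

*(a) Every activity lies on a walk of causal pairs from $\triangleright$ to $\triangleleft$.*

*(b) Restricted to the activities, $G(M)$ is connected unless the root is $\times$. It is strongly connected if the root is $\wedge$ or $\circlearrowleft$.*

*(c) For every subtree $N$ there are non-empty sets $P,Q$ such that the causal pairs entering $N$ are exactly $P\times Start(N)$, and those leaving $N$ are exactly $End(N)\times Q$. An activity outside $N$ is mutual with all activities of $N$ or with none.*

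*Proof.* Part (a) follows by induction, concatenating walks for $\to$ and $\circlearrowleft$. Part (b) follows from (a) and Table 1.

For (c), the root has $(P,Q)=(\{\triangleright\},\{\triangleleft\})$. Suppose that $\oplus(N_1,N_2)$ has $(P,Q)$. For $\times$ and $\wedge$, so do both children. For $\to$, the children have $(P,Start(N_2))$ and $(End(N_1),Q)$. For $\circlearrowleft$, they have $(P\cup End(N_2),\,Q\cup Start(N_2))$ and $(End(N_1),Start(N_1))$. Finally, an outside activity has the same lowest common ancestor with every activity of $N$. □

## 4 Completions

**Definition 2 (completion, deficiency).** *A* completion *of a graph $G$ over $\Sigma$ is a graph $G(M)\supseteq G$, where $M\in C_R$ has activity set $\Sigma$. Its* cost *is $|G(M)\setminus G|$. The* deficiency *$\delta(L)$ is the least cost of a completion of $G(L)$, or $\infty$ if there is none.*

If $M\in C_R$ has activity set $\Sigma(L)$ and fits $L$, then $G(M)$ is a completion of $G(L)$. Its cost is the number of pairs that $L$ misses, counting missing start and end activities.

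To see cograph completion as a special case, take an undirected graph. Form a log with $\langle a\rangle$ for each vertex and $\langle a,b\rangle,\langle b,a\rangle$ for each edge. Every activity is a start activity, so a completion uses only $\times$ and $\wedge$. Hence $\delta(L)$ is twice the least number of edges whose addition gives a cograph.

*Example 3.* The running example of [15] is $M_E=\to(\times(\wedge(a,b),c),\times(\circlearrowleft(\to(d,e),f),g))$. Its incomplete log has start activities $a,b,c$, end activities $e,g$, and the nine pairs $ab,ba,ad,bd,cd,cg,de,ef,fd$. Consider the root of a completion of cost at most 2.

- It is not $\times$, as the graph is connected.
- It is not $\wedge$, which needs at least twelve pairs between activities.
- It is not $\circlearrowleft$, as an end of the redo part needs three new pairs, to $a$, $b$ and $c$.

So the root is $\to$. The first child contains $a,b,c$, and the second contains $e,g$ and therefore $f,d$. This forces the pairs $ag$ and $bg$, which give $G(M_E)$. Thus the cheapest completion is unique and recovers the system, without using frequencies.

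Conjecture 13 of [15] states that IMin rediscovers the system whenever a noise-free log misses no pair. This is false.

**Proposition 4.** *There are $M\in C_R$ and a log containing exactly the traces of $M$ on which IMin, as specified in [15], does not return a model with language $\mathcal L(M)$.*

*Proof.* IMin selects a cut of highest score. The score of a $\times$-cut or $\to$-cut is the average of $p_\times$ or $p_\to$ over the pairs of activities that it separates. Let $z$ be the mean number of occurrences of two activities. If neither reaches the other in $G(L)$, then $p_\times=\frac z{z+1}$ and $p_\to=\frac1{6(z+1)}$. If only the first reaches the second, then $p_\times=0$ and $p_\to=\frac z{z+1}$.

Take $M=\times(a,\to(b_1,\dots,b_{10}))$ and $L=[\langle a\rangle,\langle b_1,\dots,b_{10}\rangle^2]$. Every $\times$-cut scores at most $\frac35$. The cut $(\to,\{a,b_1,\dots,b_9\},\{b_{10}\})$ scores
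$$\tfrac1{10}\left(9\cdot\tfrac23+\tfrac1{15}\right)=\tfrac{91}{150}>\tfrac35 .$$
So IMin does not choose the root $\times$. A tree over these activities with any other root has a trace containing both $a$ and some $b_i$, and $M$ has no such trace. □

## 5 Algorithm

**Theorem 5.** *There are a computable function $f$ and an algorithm that, given a graph $G$ over $n$ activities and an integer $k$, runs in time $f(k)\cdot n^{O(1)}$ and does the following. It decides whether $G$ has a completion of cost at most $k$, and if so returns a tree for a cheapest one. All completions of cost at most $k$ can be listed in the same time per completion, amortised.*

We first describe the graphs of trees by a condition on sets of activities (Lemmas 7 and 8). We then bound the width of graphs that are close to them (Lemma 9).

### 5.1 Blocks

**Definition 6 (block).** *A non-empty set $X$ of activities is a* block *of a graph $G$ if*

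- *there are non-empty sets $P,S,E,Q$ such that the causal pairs entering $X$ are exactly $P\times S$ and those leaving $X$ are exactly $E\times Q$, and*
- *every activity outside $X$ is mutual with all activities of $X$ or with none.*

*Then $G\langle X\rangle$ is the graph over $X$ with the pairs of $G$ inside $X$, start activities $S$ and end activities $E$.*

By Lemma 1(c), every subtree $N$ of $M\in C_R$ is a block, and $G(M)\langle N\rangle=G(N)$. The converse holds up to regrouping. Its proof is a case analysis, given in Appendix A.

**Lemma 7.** *Let $M\in C_R$ and let $X$ be a block of $G(M)$. Then some $M'\in C_R$ with $G(M')=G(M)$ has a subtree with activity set $X$.*

This lets us replace the existence of a whole tree by a condition on one set at a time.

**Lemma 8.** *A graph $G$ over $\Sigma$ is the graph of a tree in $C_R$ over $\Sigma$ if and only if*

1. *$G$ has a start activity, an end activity and no pair $(a,a)$, and*
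2. *every block $X$ with $|X|\geq2$ can be partitioned into blocks $X_1,X_2$ such that $G\langle X\rangle=\oplus(G\langle X_1\rangle,G\langle X_2\rangle)$ for some operator $\oplus$.*

*Proof.* The graph of a tree satisfies 1. For 2, apply Lemma 7 and take the children of the subtree on $X$.

Conversely, assume 1 and 2. For a block $\{a\}$ we have $G\langle\{a\}\rangle=G(a)$. By induction on $|X|$, every $G\langle X\rangle$ is then the graph of a tree in $C_R$; the condition on loop bodies is part of Table 1. Finally, $\Sigma$ is a block and $G\langle\Sigma\rangle=G$. □

### 5.2 Finding Completions

A directed graph has *clique-width* at most $c$ if it can be built with $c$ labels using four operations: creating a labelled vertex, disjoint union, renaming a label, and adding all edges from one label to another. *Monadic second-order* (MSO) formulas quantify over vertices and sets of vertices.

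We use the following result ([4] with [17]; see [10] for directed graphs). There is an algorithm that takes an MSO sentence $\varphi$, an integer $c$, and a directed graph with $n$ vertices and unary predicates. It either reports that the clique-width exceeds $c$ or decides $\varphi$. Its running time is $g(\varphi,c)\cdot n^{O(1)}$, where $g$ is computable and the exponent is absolute.

**Lemma 9.** *If $G$ differs in at most $k$ pairs from $G(M)$, for a tree $M\in C_R$ over the same activities, then $G$ has clique-width at most $2k+10$.*

*Proof.* Build $G(M)$ bottom-up. Four labels record whether an activity is a start and whether it is an end of the current subtree. To apply a row of Table 1, move the second operand to four further labels, take the union, add the pairs and rename. Two more labels serve for $\triangleright$ and $\triangleleft$.

To build $G$ instead, give a permanent private label to each of the at most $2k$ activities in a differing pair. Add the pairs between such an activity and the remaining activities at the same steps as before. Add the pairs among these activities, $\triangleright$ and $\triangleleft$ individually at the end. □

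*Proof (of Theorem 5).* Mark $\triangleright$ and $\triangleleft$ by unary predicates. Definition 6, Table 1 and Lemma 8 each involve a fixed number of vertex sets. Hence one MSO sentence $\psi$ expresses that a graph belongs to a tree in $C_R$.

For $j\leq k$, let $\varphi_j(x_1,y_1,\dots,x_j,y_j)$ say that the $(x_i,y_i)$ are distinct admissible pairs outside $G$ and that $\psi$ holds once they are added. The latter is expressed by replacing each atom $(u,v)\in G$ of $\psi$ by
$$(u,v)\in G\ \lor\ \bigvee_{i\le j}(u=x_i\land v=y_i).$$

For $j=0,\dots,k$, test whether some tuple satisfies $\varphi_j$, with $c=2k+10$. If the clique-width is reported to exceed $c$, there is no completion of cost at most $k$, by Lemma 9.

To find the satisfying tuples, fix the variables one at a time by unary predicates, and continue only with prefixes that can be extended. This takes $O(kn)$ tests per tuple. Each completion of cost $j$ arises from $j!$ tuples.

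Finally, a completion has clique-width at most 10. We obtain its tree by recursively finding the partitions of Lemma 8. Each is found with the same MSO algorithm, by fixing the side of one activity at a time. □

### 5.3 Rediscoverability

Two trees of $C_R$ with the same graph have the same language ([14]; [13, Chapter 5]). Together with Lemma 7, this shows that a wrong completion preserves all subtrees away from a few activities.

**Corollary 10.** *Let $M\in C_R$ have activity set $\Sigma(L)$ and fit $L$, and let $L$ miss at most $k$ pairs of $G(M)$. Let $M'$ be the tree returned by Theorem 5 for $G(L)$ and $k$.*

*(a) The listed completions include $G(M)$. If it is the only cheapest one, then $\mathcal L(M')=\mathcal L(M)$.*

*(b) There is a set $T$ of at most $4k$ activities such that, for every subtree $N$ of $M$ that avoids $T$, the tree $M'$ is language-equivalent to a tree containing $N$.*

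*Proof.* Part (a) is immediate. For (b), $G(M)$ and $G(M')$ differ in at most $2k$ pairs; let $T$ be their activities. If $N$ avoids $T$, then $N$ is a block of $G(M')$ and $G(M')\langle N\rangle=G(N)$. Lemma 7 gives a tree with graph $G(M')$ and a subtree with graph $G(N)$. Replacing that subtree by $N$ preserves the graph, and hence the language. □

### 5.4 Fitness

In the presence of $\wedge$, the inclusion $G(L)\subseteq G(M)$ does not imply that $M$ fits $L$. Knowing the concurrency relation closes this gap.

**Theorem 11.** *Let a log $L$, an integer $k$ and a symmetric irreflexive relation $I$ on $\Sigma(L)$ be given. Consider the trees in $C_R$ over $\Sigma(L)$ that fit $L$, have concurrency relation $I$, and have at most $k$ pairs outside $G(L)$. One can find such a tree, or determine that none exists, in time $f(k)$ times a fixed polynomial in the size of $L$, for a computable $f$.*

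Call two traces *equivalent* if one arises from the other by swapping adjacent activities related by $I$. Order the positions of a trace $t$ by the transitive closure of "$i<j$ and $(t_i,t_j)\notin I$". The traces equivalent to $t$ are the linearisations of this order [5].

Let $G_I(t)$ be the graph of the set of these traces. It is computable in polynomial time. A position can come first exactly if it is minimal, and last exactly if it is maximal. Position $j$ can directly follow $i$ exactly if $j$ covers $i$ or the two are incomparable.

Call $t$ *full* if, for every position $i$ and every activity $b$ with $(t_i,b)\in I$, some position $j$ incomparable with $i$ has $(t_j,b)\notin I$. Informally, no concurrent branch has been skipped.

**Lemma 12.** *Let $M\in C_R$ have concurrency relation $I$. A trace $t$ over its activities is in $\mathcal L(M)$ if and only if $t$ is full and $G_I(t)\subseteq G(M)$.*

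*Proof.* We use induction on $M$; the case of a leaf is clear. Let $M=\oplus(M_1,M_2)$. For traces over $M_i$, both conditions refer to $I$ restricted to $M_i$.

– *Case $\oplus\neq\wedge$.* Cut $t$ into maximal factors over $M_1$ or over $M_2$. Swaps act within factors, so $t$ is full exactly if all factors are. By Table 1, $G_I(t)\subseteq G(M)$ holds exactly if two conditions are met. First, every factor $u$ over $M_i$ has $G_I(u)\subseteq G(M_i)$. Second, the sequence of sides is the one that $\oplus$ prescribes: a single side for $\times$, the sequence $1,2$ for $\to$, and $1(2,1)^*$ for $\circlearrowleft$. Apply the induction hypothesis to the factors.

– *Case $\oplus=\wedge$.* Let $t^1,t^2$ be the projections of $t$. Positions on different sides are incomparable. If $t$ is full, neither projection is empty, since an activity $b$ of an absent side would have no witness $j$. Both projections are full, since a witness lies on the side of $b$.

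Conversely, a non-empty full $t^i$ contains, for each $b$ in $M_i$, an activity not related to $b$. So if both projections are non-empty and full, then $t$ is full.

For non-empty projections, the traces equivalent to $t$ are the shuffles of traces equivalent to $t^1$ and $t^2$, including both concatenations. Hence $G_I(t)\subseteq G(M)$ exactly if $G_I(t^i)\subseteq G(M_i)$ for both $i$. Apply the induction hypothesis. □

*Proof (of Theorem 11).* Let $G'=I\cup\bigcup_{t\in L}G_I(t)$ and $k'=k-|G'\setminus G(L)|$. Reject if a trace is not full, if $k'<0$, or if $G'$ has a mutual pair outside $I$. By Lemma 12, the required trees are those whose graph is a completion of $G'$ of cost at most $k'$ in which no added pair is mutual. Add this last condition to the formulas $\varphi_j$ in the proof of Theorem 5. □

If $I$ is unknown, suppose that at most $j$ concurrent pairs of activities fail to be mutual in $G(L)$. Trying all choices for them multiplies the running time by at most $(n+1)^{2j}$.

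## 6 Inapproximability

**Theorem 13.** *Fix $0<\varepsilon<\frac12$. Given a log $L$ with $n$ activities, together with a $\wedge$-free tree in $C_R$ over $\Sigma(L)$ that fits it, it is NP-hard to distinguish between the following cases:*

1. *some $\wedge$-free tree in $C_R$ over $\Sigma(L)$ fits $L$ and has at most $n^\varepsilon$ pairs outside $G(L)$;*
2. *$\delta(L)\geq n^{1-\varepsilon}$.*

Consequently, unless P = NP, no polynomial-time algorithm approximates $\delta(L)$ within $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$. Nor can one always find a completion whose cost is bounded by a polynomial in $\delta(L)$.

We reduce from 3-colourability. We first construct the log. We then turn a colouring into a cheap tree (Lemma 14), and a cheap completion into a colouring (Lemma 15).

### 6.1 The Log

Let $\Gamma$ be an undirected graph. We may assume that it contains a triangle and has no isolated vertices. Each edge $uv$ gives two *arcs*, $(u,v)$ and $(v,u)$.

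Fix an integer $m$. For each vertex $u$ and each arc $e$, define the following trees over disjoint activities:
$$\begin{aligned}
In_u&=\to(a_u^1,\dots,a_u^5,\times(A_u),i_u),\\
Out_u&=\to(o_u,\times(B_u),b_u^1,\dots,b_u^5),\\
Arc_e&=\to(x_e,\times(Z_e),y_e).
\end{aligned}$$
Here $A_u,B_u,Z_e$ are sets of $m$ activities each, called *twins*. Let $s$ be the number of other activities; it does not depend on $m$. Then $m\leq n\leq2sm$.

For each $\ell=1,\dots,m$, the log $L$ contains the trace that takes the $\ell$-th twin at every choice in

- $\to(In_u,Out_u)$, for each vertex $u$, and
- $\to(In_u,Arc_e,Out_v)$, for each arc $e=(u,v)$.

Whatever $\Gamma$ is, $L$ is fitted by the $\wedge$-free tree $\to(N_1,\circlearrowleft(\to(N_2,N_3),N_4),N_5)\in C_R$, in which

- $N_1$ chooses among the trees $In_u$ with $i_u$ removed,
- $N_2$ chooses among all $i_u$ and $y_e$,
- $N_3$ chooses among all $o_u$ and $x_e$,
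- $N_4$ chooses among the twins of all $Z_e$, and
- $N_5$ chooses among the trees $Out_u$ with $o_u$ removed.

### 6.2 Colourings and Completions

**Lemma 14.** *If $\Gamma$ is 3-colourable, then some $\wedge$-free tree in $C_R$ over $\Sigma(L)$ fits $L$ and has at most $(s+1)^2$ pairs outside $G(L)$.*

*Proof.* Let $\chi$ be a colouring with colours $1,2,3$. We cut the trees above into *pieces*, each with a type $pq$ of two distinct colours. For $e=(u,v)$, the tree $Arc_e$ is one piece of type $\chi(u)\chi(v)$. The trees $In_u$ and $Out_u$ are cut into consecutive pieces of the following types.

| $\chi(u)$ | $In_u$ | $Out_u$ |
|---|---|---|
| 1 | 12, 23, 31 | 12, 23 |
| 2 | 12 | 23 |
| 3 | 12, 23 | 31, 12, 23 |

We cut only after $a_u^2$, $a_u^4$, $b_u^1$ or $b_u^3$. Thus every piece has one start activity and a different end activity, and neither is a twin.

Let $T_{pq}$ be the choice among the pieces of type $pq$. All six types occur, because $\Gamma$ has a triangle. Put
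$$M=\circlearrowleft\Big(\times\big(\to(\circlearrowleft(T_{12},T_{21}),\circlearrowleft(T_{23},T_{32})),\,T_{13}\big),\,T_{31}\Big)\in C_R .$$
This tree allows the type sequences $W(31\;W)^*$, where $W=12\,(21\;12)^*\,23\,(32\;23)^*\mid 13$. The traces of $L$ have the following type sequences, all of which are allowed.

| trace for | type sequence |
|---|---|
| a vertex of colour 2 | 12 23 |
| an arc of type 21 | 12 21 12 23 |
| an arc of type 32 | 12 23 32 23 |
| an arc of type 13 | 12 23 31 13 31 12 23 |
| any other vertex or arc | 12 23 31 12 23 |

So $M$ fits $L$. Each pair of $G(M)$ that involves a twin lies inside a piece and occurs in $L$. There are at most $(s+1)^2$ other pairs. □

**Lemma 15.** *If $\delta(L)<m/2$, then $\Gamma$ is 3-colourable.*

*Proof.* Let $G(M)$ be a completion of cost below $m/2$, with $M$ binary. Each twin set contains a twin that is in no added pair; call it the *guard* of the set. In $G(M)$, a guard has one predecessor and one successor, and these differ. So it has no $\wedge$ ancestor.

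Call the activities $o_u,x_e,i_u,y_e$ *ports*. Each $o_u$ and $x_e$ is the only predecessor of a guard, and each $i_u$ and $y_e$ is the only successor of a guard. We make three observations. For the first two, by symmetry, let the port $p$ be the only predecessor of the guard $z$.

– *No port has an $\wedge$ ancestor.* If $p$ lies in $N=\wedge(N_1,N_2)$, then $z$ lies outside $N$. By Lemma 1(c), all of $End(N)$ precedes $z$. But $|End(N)|\geq2$. In particular, all pairs at ports are causal.

– *The parent $N$ of a port is $\to$.* If $N$ is a $\times$, then $z$ lies outside $N$ and the same argument applies. If $N$ is a loop, then $p$ is not its body, because $M\in C_R$. If $p$ is its redo part, then $z\in Start(N)$, and Lemma 1(c) gives $z$ a second predecessor outside $N$.

– *No two ports are siblings.* In a subtree $\to(p,p')$ of two ports, $p'$ is the only successor of $p$, and $p$ is the only predecessor of $p'$. The ports $o_u$ and $x_e$ precede twins, and $i_u$ has at least two successors. So $p=y_e$ and $p'=o_v$ for an arc $e=(u,v)$. But $o_v$ also follows $i_v$.

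We now give each subtree $N$ two colours $in(N),out(N)\in\{1,2,3\}$, which are equal exactly if $N$ is a port. The root receives $(1,2)$. Suppose that an inner node has $(\alpha,\beta)$.

- For $\times$ and $\wedge$, both children receive $(\alpha,\beta)$.
- For $\circlearrowleft$, the body receives $(\alpha,\beta)$ and the redo part $(\beta,\alpha)$.
- For $\to$, the children receive $(\alpha,\gamma)$ and $(\gamma,\beta)$. Here $\gamma=\alpha$ if the first child is a port, $\gamma=\beta$ if the second is, and $\gamma$ is the third colour otherwise.

By the observations, this is well defined and has the required property. By induction, each $a\in Start(N)$ has $in(a)=in(N)$, and each $a\in End(N)$ has $out(a)=out(N)$. Table 1 then gives $out(a)=in(b)$ for every causal pair $(a,b)$ of activities.

Define $\chi(u)=out(i_u)=in(o_u)$. For an arc $e=(u,v)$ with guard $z\in Z_e$,
$$\chi(u)=in(x_e)=out(x_e)=in(z)\neq out(z)=in(y_e)=out(y_e)=\chi(v).$$
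So $\chi$ is a proper colouring. □

*Proof (of Theorem 13).* Take $m=s^{\lceil3/\varepsilon\rceil}$. The construction takes polynomial time, and $n^\varepsilon\geq s^3$. If $\Gamma$ is 3-colourable, Lemma 14 gives case 1, as $(s+1)^2\leq s^3$. Otherwise Lemma 15 gives $\delta(L)\geq m/2\geq n/(4s)\geq n^{1-\varepsilon}$. □

## 7 Conclusion

We asked how many directly-follows pairs a log must be missing if its system is a tree in $C_R$ over the same activities. Computing this number is fixed-parameter tractable in the number itself, while approximating it within $n^{1-\varepsilon}$ is NP-hard. The hardness needs neither noise nor concurrency: it comes from deciding which sequences share a junction.

Two questions remain open. We do not know whether $f(k)$ can be made single-exponential, which would be optimal under the Exponential Time Hypothesis. We also do not know whether Theorem 11 holds when the concurrency relation is not given.

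## A Proof of Lemma 7

*Proof.* The following *regroupings* preserve both the graph and membership of $C_R$:

- associativity of $\to$;
- associativity and commutativity of $\times$ and $\wedge$;
- exchanging $\circlearrowleft(\circlearrowleft(B,R_1),R_2)$ and $\circlearrowleft(B,\times(R_1,R_2))$.

Arguments "by symmetry" reverse all pairs and the order of the children of every $\to$. All walks used below exist by Lemma 1(a), applied to $M$ or to a subtree.

We use induction on the number of activities. Let $P,S,E,Q$ be as in Definition 6. We may assume that $X$ omits an activity, so $M=\oplus(M_1,M_2)$. If $\oplus=\circlearrowleft$, regroup until the root of $M_1$ is not $\circlearrowleft$.

Suppose first that $X\subseteq M_i$. If $X$ avoids $Start(M_i)$, the causal pairs entering $X$ are the same in $G(M_i)$ as in $G(M)$. Otherwise, Lemma 1(c) gives an element of $P$ outside $M_i$, and hence $S=X\cap Start(M_i)$. The causal pairs entering $X$ in $G(M_i)$ are then $((P\cap M_i)\cup\{\triangleright\})\times S$. Leaving pairs are symmetric. So $X$ is a block of $G(M_i)$, and we apply the induction hypothesis to $M_i$.

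From now on, $X$ meets both children. If $\oplus\neq\wedge$, no outside activity is mutual with all of $X$, so all pairs entering or leaving $X$ are causal.

– **Case $\oplus=\wedge$.** An activity outside $X$ is mutual with the part of $X$ in the other child, and hence with all of $X$. Write $M$ as an $\wedge$ of subtrees whose roots are not $\wedge$. If such a subtree is not a leaf, its two children span a complete bipartite graph of non-mutual activities. That graph is connected, so the subtree lies inside or outside $X$. Regroup.

– **Case $\oplus=\times$.** Walks from $\triangleright$ show that $S$ meets both children, so $P=\{\triangleright\}$. By symmetry, $Q=\{\triangleleft\}$. Thus no pair joins $X$ to another activity. Write $M$ as a $\times$ of subtrees whose roots are not $\times$. Each is connected by Lemma 1(b), so it lies inside or outside $X$. Regroup.

– **Case $\oplus=\to$.** Write $M=\to(K_1,\dots,K_r)$, where no $K_l$ has root $\to$. Let $K_i$ and $K_j$ be the first and last children that meet $X$, so $i<j$.

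A walk from $\triangleright$ shows that $S$ meets $K_i$, so no element of $P$ lies after $K_i$. By symmetry, no element of $Q$ lies before $K_j$. Hence a walk that starts in $X$ stays in $X$ as long as it is before $K_j$. So $X$ contains an end activity of $K_i$ and all of $K_{i+1},\dots,K_{j-1}$. By symmetry, $X$ contains a start activity of $K_j$. In all cases, $X$ contains a start activity $w$ of $K_{i+1}$.

Suppose that $K_i\not\subseteq X$. No pair leads from $X\cap K_i$ to $K_i\setminus X$, so Lemma 1(b) gives $K_i=\times(N_1,N_2)$. A walk from $K_i\setminus X$ through $K_i$ to $w$ shows that $P$ meets $K_i$, say in $N_1$. Then $S$ avoids $N_2$. So does $X$, since a walk from $\triangleright$ to $X\cap N_2$ would first enter $X$ in $N_2$. It follows that $S$ meets $N_1$. Also $End(N_2)\subseteq P$, as these activities precede $w$. This gives a pair from $N_2$ to $N_1$, a contradiction.

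So $K_i\subseteq X$, and by symmetry $K_j\subseteq X$. Regroup $K_i,\dots,K_j$ into one subtree.

– **Case $\oplus=\circlearrowleft$.** Write $M=\circlearrowleft(B,R)$. We use the following fact.

$(*)$ *There is no walk inside $B$ from an activity $s$ to an activity $e$ such that $End(B)\times\{s\}$ and $\{e\}\times Start(B)$ consist of causal pairs.*

Indeed, $B$ is neither a leaf nor a loop. If its root is $\times$ or $\wedge$, then $End(B)$ meets both children, and no causal pair joins them. If its root is $\to$, then $s$ is in the second child and $e$ is in the first, so there is no walk.

  - *Suppose that $S\cup E\subseteq B$.* Then no pair joins $X\cap R$ to a vertex outside $X$. So $X$ contains a start and an end activity of $R$, and therefore all of $End(B)$ and $Start(B)$. The pairs at $\triangleright$ and $\triangleleft$ give $Start(B)\subseteq S$ and $End(B)\subseteq E$.

    If some $y\in B$ were outside $X$, take a walk inside $B$ from $Start(B)$ through $y$ to $End(B)$. Its maximal stretch outside $X$ around $y$ runs from some $s\in Q$ to some $e\in P$, contradicting $(*)$. So $B\subseteq X$.

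    Write $R$ as a $\times$ of connected subtrees. Each lies inside or outside $X$. Let $R'$ be the choice among those inside, and $R''$ among those outside. Regroup $M$ into $\circlearrowleft(\circlearrowleft(B,R'),R'')$.

  - *Suppose that $S$ or $E$ meets $R$*; by symmetry, $S$ does. Then $\triangleright\notin P$, so $X$ avoids $Start(B)$. A walk from $X\cap R$ through $R$ to $Start(B)$ shows that $E$ meets $R$ too. So $X$ avoids $End(B)$.

    Take a walk inside $B$ from $Start(B)$ through some $y\in X$ to $End(B)$. Its maximal stretch inside $X$ around $y$ runs from some $s\in S$ to some $e\in E$. The activity before $s$ lies in $P\cap B$, so it precedes an activity of $S\cap R$. That activity is therefore a start activity of $R$, and hence $End(B)\subseteq P$. By symmetry, $Start(B)\subseteq Q$. This contradicts $(*)$. □
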